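# Tight Quasi-Polynomial Bounds for Complete Causal Unravelling of Low-Rank, Strongly Faithful Quantum Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum causal unravelling asks for a decomposition of a process with $n$ inputs and $n$ outputs into a sequence of small interactions. Bai, Wu, Zhu, Hayashi and Chiribella gave an algorithm that uses $O(n^3)$ independence tests. It is efficient when the Kraus rank $r$ is polynomial and every nonzero causal influence exceeds an inverse-polynomial threshold $\chi$. We observe that its output, although valid, can be almost trivial even when there is a *complete* unravelling, with one input and one output per interaction. We then determine the cost of finding a complete unravelling. For qubits, fixed $\chi\le1/4$ and $(\log n)^{16}\le r\le n$, the number of yes/no independence tests needed is $n^{\Theta(\log r)}$. The lower bound is unconditional, and the upper bound is attained by a black-box algorithm whose running time is also $n^{O(\log r)}$. At polynomial rank, this running time is optimal under the quantum exponential time hypothesis, even when a circuit for the process is given. For inverse-polynomial $\chi$, the problem is NP-hard at polynomial rank.

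## I. Introduction

A multipartite quantum process is much easier to describe once it has been split into a sequence of interactions, each with one input and one output. Such a sequence is called a quantum comb, and the interactions are its teeth [3]. When the order of the wires is unknown, it must be inferred from experiments. Methods that start from a full description of the process [4] rely on tomography, whose cost is exponential in general.

Bai, Wu, Zhu, Hayashi and Chiribella [1,2] avoid tomography by repeatedly finding and removing a possible last tooth. They make two assumptions: the process loses little information, and its causal influences are either absent or detectably strong. Their algorithm then runs in polynomial time and returns a valid decomposition. If at some stage there is no last tooth, the remaining wires are reported as a single interaction. This leaves the question of whether the goal formulated in Ref. [1], an ordering of all the wires, can be reached efficiently under the same assumptions.

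In the classical setting, lower bounds on the number of conditional independence tests are known for Markov networks [5] and for causal graphs [6]. Several ordering problems are also known to be hard. Kashyap used pathwidth to show that optimally ordering the coordinates of a linear code is NP-hard [8]. Closest to our problem, Fertin, Rusu and Vialette showed that it is NP-complete to decide whether row and column permutations can make a binary matrix triangular [7]. Reading the matrix as a pattern of signalling gives hard instances of causal unravelling, but with no useful bound on the Kraus rank. We know of no published lower bound that applies under both assumptions of Ref. [1].

Here we prove such bounds and show that they are tight for a constant threshold.

1. For qubit processes with threshold $1/4$ and Kraus rank $(\log n)^{16}\le r\le n$, a complete unravelling requires $n^{\Omega(\log r)}$ yes/no independence tests. At polynomial rank, the quantum exponential time hypothesis excludes running time $n^{o(\log n)}$ for all algorithms.
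2. For every constant threshold, a complete unravelling can be found, whenever one exists, with $n^{O(1+\log r)}$ tests. For wires of dimension $d$, the total time is $(ndr)^{O(1+\log r)}$.
3. For threshold $n^{-\epsilon}$ and Kraus rank $n^{\epsilon}$, the problem is NP-hard.

The Results section states the theorems, and the Discussion describes their scope. The Methods section contains the hard instances and the tools for the algorithm. The proofs are completed in the Supplementary Notes.

## II. Results

**Problem formulation.** Let $\mathcal C$ be a quantum channel with a set $A$ of $n\ge2$ inputs and a set $B$ of $n$ outputs, all of dimension $d\ge 2$. Let $C$ be its normalized Choi state, with subscripts denoting marginals. We write $\log$ for the binary logarithm and $V+y$ for $V\cup\{y\}$.

An *independence test* takes two disjoint sets of wires and reports whether the marginal of $C$ on their union is a product across the two sets. For $x\in A$ and $T\subseteq B$, put
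$$
\chi_1(x,T)=\Big\|C_{AT}-\frac{I_x}{d}\otimes C_{(A\setminus x)T}\Big\|_1 .
$$
The input $x$ *signals* to $T$ if $\chi_1(x,T)>0$. Let $N(T)$ be the set of inputs that signal to $T$. This set grows with $T$. Any set of inputs outside $N(T)$ factors out of $C_{AT}$ as a maximally mixed state.

**Assumption 1.** The Kraus rank of $\mathcal C$, which is the rank of $C$, is at most $r$.

**Assumption 2.** The process is *$\chi$-faithful*, where $0<\chi\le2$: for all $x$ and $T$, either $\chi_1(x,T)=0$ or $\chi_1(x,T)\ge\chi$.

Every test in Algorithm 1 of Ref. [1] concerns one of the quantities $\chi_1(x,T)$. Assumption 2 therefore implies the faithfulness condition used there, whichever choices that algorithm makes.

Consider ordered partitions $P_1,\dots,P_m$ of $A$ and $Q_1,\dots,Q_m$ of $B$, and put $T_i=Q_1\cup\dots\cup Q_i$. By the characterization of combs [3], the pairs $(P_i,Q_i)$ form a causal unravelling exactly when $N(T_i)\subseteq P_1\cup\dots\cup P_i$ for all $i$.

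We consider *balanced* unravellings, with $|P_i|=|Q_i|$, such as those produced by Algorithm 1 of Ref. [1]. Given the output blocks, suitable input blocks exist if and only if
$$
|N(T_i)|\le|T_i|\quad\text{for all } i. \tag{1}
$$
To obtain them, list the inputs in the order in which they enter the sets $N(T_i)$, putting those that never enter last.

The *width* of a balanced unravelling is $\max_i|Q_i|$, and $c(\mathcal C)$ denotes the least possible width. An unravelling of width one is *complete*.

**Where the greedy algorithm stops.** Removing a valid last tooth can destroy all complete unravellings. This starts to happen at Kraus rank $d$.

**Proposition 1.** *Run Algorithm 1 of Ref. [1] with error-free tests on a process with $c(\mathcal C)=1$.*

1. *If the Kraus rank is less than $d$, the output is complete.*
2. *For every $n\ge3$ there is such a process of Kraus rank $d$ for which the output has width $n-1$.*

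The proof is in Supplementary Note 1. The example is consistent with Theorem 1 of Ref. [1], which asserts that the output is valid. It does contradict Theorem 1 of the earlier preprint [2], which promises a complete order.

**A quasi-polynomial lower bound.** No better choice of tests can restore a polynomial bound. Define the *gap problem* as follows: given a $\frac14$-faithful process on $n$ qubits with Kraus rank at most $r$, distinguish
$$
c(\mathcal C)=1\qquad\text{from}\qquad c(\mathcal C)>n-\sqrt n .
$$

**Theorem 1.** *Let $n$ be sufficiently large and let $(\log n)^{16}\le r\le n$.*

1. *Suppose that a randomized adaptive algorithm accesses the process only through error-free independence tests. To solve the gap problem with probability $2/3$, it needs at least $n^{(\log r)/30}$ tests. The same bound holds for finding a complete unravelling of such a process when one is promised to exist.*
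2. *Every 3-CNF formula with at most $\frac1{30}\log n\log r$ clauses can be converted, in time $\mathrm{poly}(n)$, into an instance of the gap problem given as an explicit mixture of Clifford circuits. The formula is satisfiable if and only if $c(\mathcal C)=1$, and every complete unravelling yields a satisfying assignment.*

The proof is in Supplementary Note 2.

The *quantum exponential time hypothesis* is the quantum version of the hypothesis of Ref. [11]. It states that, for some $\delta>0$, no bounded-error quantum algorithm decides 3-SAT with $M$ clauses in time $O(2^{\delta M})$. Fix $a>0$ and take $n=2^{\Theta(\sqrt M)}$ in part 2. The hypothesis then excludes running time $n^{o(\log n)}$ at Kraus rank $n^a$, whatever measurements the algorithm makes.

These bounds also cover approximate unravelling. Suppose $\|C-D\|_1<\chi/2$ for the Choi state $D$ of a channel in which $x$ does not signal to $T$. The triangle inequality gives $\chi_1(x,T)<\chi$, so $\chi_1(x,T)=0$. For our instances, any unravelling with error below $1/8$ is therefore exact.

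**A matching algorithm.** The exponent $\log r$ is the correct one.

**Theorem 2.** *Let $h=\lfloor2\chi^{-2}\ln r\rfloor$ and $0<\kappa<1$. There is an algorithm that, given $r$, $\chi$ and black-box access to a process obeying Assumptions 1 and 2, has the following properties.*

1. *With probability at least $1-\kappa$, it returns a complete unravelling or correctly reports that none exists.*
2. *It performs $n^{O(h+1)}$ independence tests.*
3. *Its number of queries to $\mathcal C$ and its running time are at most $(ndr)^{O(h+1)}\chi^{-4}\log(2/\kappa)$.*

The proof, in Supplementary Note 3, rests on an entropy bound. In any ordering, at most $h$ outputs offer an alternative way to stop an input from signalling, because each of them accounts for at least $\chi^2/2$ of the entropy of the environment. The algorithm guesses these outputs. It then learns, for each input, a set of outputs that must be removed together with it or before it. The resulting ordering problem is solved by the method of Tamaki [9] and Nagamochi [10]. The main difficulty is to do the learning while testing only marginals of low rank.

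**Corollary 1.** *For qubits, fixed $\chi\le1/4$ and $(\log n)^{16}\le r\le n$, complete unravelling under Assumptions 1 and 2 takes $n^{\Theta(\log r)}$ independence tests. For $r=n^a$ with fixed $a>0$, time $n^{O(\log n)}$ suffices, and time $n^{o(\log n)}$ does not under the quantum exponential time hypothesis.*

**Weak causal influences.** The threshold appears in the exponent of Theorem 2. The next result shows that a polynomial dependence on $1/\chi$ is out of reach.

**Theorem 3.** *For every fixed $0<\epsilon<1$, it is NP-hard to distinguish $c(\mathcal C)=1$ from $c(\mathcal C)\ge n^{1-\epsilon}$. This holds for $n^{-\epsilon}$-faithful qubit processes of Kraus rank at most $n^\epsilon$, given as explicit mixtures of stabilizer circuits.*

The proof is in Supplementary Note 4. Under the quantum exponential time hypothesis, the same reduction excludes running time $2^{o(1/\chi)}(nr)^{O(\log r)}$.

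## III. Discussion

Bounded information loss makes the tests of Ref. [1] cheap, but it does not make the right sequence of tests easy to find. At polynomial rank and a small constant threshold, the search takes $n^{\Theta(\log n)}$ tests. Proposition 1 shows that the greedy algorithm can return width $n-1$ when width one is possible. Theorem 1 shows that polynomially many tests cannot even distinguish width one from width above $n-\sqrt n$.

The results have three limitations. First, part 1 of Theorem 1 counts yes/no tests, and it is not a lower bound on uses of the channel. For algorithms that keep richer measurement data, our lower bounds concern time and are conditional. Second, the gaps in width refer to balanced unravellings, whereas the extension to larger interactions in Ref. [1] also allows $|P_i|\ne|Q_i|$. Third, Theorem 2 uses faithfulness for all pairs $(x,T)$, including those that are never tested.

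It remains open whether the exponent should grow like $\chi^{-1}$, like $\chi^{-2}$, or at an intermediate rate.

## IV. Methods

**Hiding a transversal in Pauli noise.** For qubit Pauli strings $P$ and $Q$,
$$
\operatorname{Tr}[C(P^{\mathsf T}\otimes Q)]=2^{-n}\operatorname{Tr}[P\,\mathcal C^\dagger(Q)].
$$
This gives the *Pauli criterion*. An input $x$ signals to $T$ exactly when, for some $Q$ supported on $T$, the Pauli expansion of $\mathcal C^\dagger(Q)$ has a term acting nontrivially on $x$. Moreover, $\chi_1(x,T)$ is at least the modulus of the coefficient of any such term.

Our hard processes act on *sites*, each with one input qubit and one output qubit. We use the name of a site for both of its wires.

Let $G$ be a disjoint union of groups of sites $G_1,\dots,G_g$, with $g\ge2$. Give each site $z$ a label $v(z)\in\mathbb F_2^\nu$. For $t\subseteq G$, let $v(t)=\sum_{z\in t}v(z)$, and let $p(t)\in\mathbb F_2^g$ list the parities of the numbers $|t\cap G_a|$. A *transversal* contains exactly one site from each group. It is a *solution* if $v(t)=0$.

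We use a standard small-bias construction [14]. Choose a power of two $q$ with $2\nu\le q<4\nu$. For uniform $\alpha,\gamma\in\mathbb F_q$, put
$$
\beta(u)=\operatorname{tr}_{\mathbb F_q/\mathbb F_2}\Big(\gamma\sum_{i=1}^{\nu}u_i\alpha^{i-1}\Big).
$$
This is a random linear functional on $\mathbb F_2^\nu$. If $u\neq0$, the polynomial in $\alpha$ has fewer than $q/2$ roots, so $\frac14\le\Pr[\beta(u)=1]\le\frac12$.

Independently, draw a uniform bit $b$ and a uniform string $\sigma\in\mathbb F_2^g$ of even weight. Define $e\in\mathbb F_2^G$ by
$$
e(z)=\sigma_a+b\,\big(\beta(v(z))+\delta_{a,1}\big)\qquad(z\in G_a).
$$
Let $\varphi(t)=\mathbb E\,(-1)^{\sum_{z\in t}e(z)}$. Averaging over $\sigma$ and $b$ gives
$$
\varphi(t)=\begin{cases}\Pr[\beta(v(t))=0]&\text{if }p(t)=(0,\dots,0),\\ \Pr[\beta(v(t))=1]&\text{if }p(t)=(1,\dots,1),\\ 0&\text{otherwise.}\end{cases}\tag{2}
$$
In particular, every nonzero value of $\varphi$ is at least $1/4$.

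The process is a tensor product of two parts.

- On $G$, it applies the Pauli error $\mathsf X^e\mathsf Z^{e'}$, where $e'$ is an independent copy of $e$.
- On a line of $L>g$ further sites, it applies a controlled-$\mathsf Z$ gate to every pair at distance at most $g$.

**Lemma 1.** *This process is $\frac14$-faithful and has Kraus rank at most $4^g(4\nu)^4$. If there is a solution, then $c(\mathcal C)=1$, and every complete unravelling begins with the outputs of a solution. Otherwise $c(\mathcal C)>L-g$.*

*Proof.* The string $e$ takes at most $2^gq^2$ values, which gives the rank bound.

On $G$, the adjoint channel multiplies $\mathsf X^{t'}\mathsf Z^{t}$ by $\varphi(t)\varphi(t')$. For $T\subseteq G$, the Pauli criterion gives
$$
N(T)=\bigcup\{t\subseteq T:\varphi(t)\ne0\},
$$
and each influence has strength at least $1/4$. For a subset $T'$ of the line, $N(T')$ consists of the sites within distance $g$ of $T'$, and each influence has strength at least $1$. Since $N(T\cup T')=N(T)\cup N(T')$, the process is $\frac14$-faithful.

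Suppose that $t$ is a solution. By Eq. (2), $N(t)=\emptyset$. List the outputs of $t$, then those of the line from left to right, and then the rest. At most $i+g$ inputs signal to the first $i$ sites of the line. Once the whole line is listed, every input that signals to a prefix belongs to a site of that prefix. Thus Eq. (1) holds for every prefix.

For the converse, any two sites in one group form a set with $\varphi\ne0$. Hence a site of $T\setminus N(T)$ is the only site of $T$ in its group. It follows that
$$
|T|-|N(T)|\le g,\quad\text{with equality only if $T$ is a solution.}\tag{3}
$$
On the line,
$$
|N(T')|-|T'|\ge g\qquad\text{whenever }1\le|T'|\le L-g.\tag{4}
$$
This is clear if $N(T')$ is the whole line. Otherwise, take a site $u\notin N(T')$ and a site of $T'$ nearest to it. The next $g$ sites in the direction of $u$ belong to $N(T')\setminus T'$.

Now consider the first prefix $T\cup T'$ of a balanced unravelling with $T'\neq\emptyset$. All of $T'$ lies in one block. If the width is at most $L-g$, then Eqs. (1), (3) and (4) force $T$ to be a solution. ∎

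**Two entropy bounds.** The algorithm works backwards from the last tooth. For a set $V\subseteq B$ of removed outputs, write $\bar V=B\setminus V$ and define
$$
R(V)=A\setminus N(\bar V),\qquad s(V)=|R(V)|-|V|,\qquad k=\lfloor\log_dr\rfloor .
$$
We say that $V$ *releases* the inputs in $R(V)$. The map $R$ is increasing, so $s(V+y)\ge s(V)-1$.

A *chain* is a sequence of sets that starts at $\emptyset$ and adds at most one output per step. Repeated sets may be deleted. Since $s(V)=|\bar V|-|N(\bar V)|$, Eq. (1) says that complete unravellings correspond to chains that end at $B$ and have $s\ge0$ throughout.

Purify $C$ with an environment $E$ of dimension at most $r$. Entropies $S$ refer to this pure state and use natural logarithms. The next lemma follows the entropic argument for the quantum Singleton bound [15].

**Lemma 2.** *For all $V,W\subseteq B$, we have $s(V)\le k$ and $s(V\cup W)\ge s(V)+s(W)-k$.*

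*Proof.* Let $X=R(V)\cap R(W)$. Since $X\subseteq R(V)$, purity gives
$$
S(X|EV)=-S\big(X\,\big|\,(A\setminus X)\bar V\big)=-|X|\ln d.
$$
Since $X\subseteq R(W)$, we have $S(X|V\setminus W)=|X|\ln d$. Therefore
$$
2|X|\ln d=I\big(X:E(V\cap W)\,\big|\,V\setminus W\big)\le2\ln\big(rd^{|V\cap W|}\big).
$$
So $|X|\le|V\cap W|+k$. Taking $W=V$ proves the first claim. The second follows from $R(V\cup W)\supseteq R(V)\cup R(W)$. ∎

Fix an ordering $y_1,\dots,y_n$ of the outputs and put $U_j=\{y_1,\dots,y_j\}$. Call $y_j$ *replaceable* if there are a set $V\subseteq U_{j-1}$ and an input $x$ such that
$$
x\notin R(V),\qquad x\in R(V+y_j),\qquad x\in R(U_{j-1}).
$$

**Lemma 3.** *Every ordering has at most $h=\lfloor2\chi^{-2}\ln r\rfloor$ replaceable outputs.*

*Proof.* Let $y=y_j$ be replaceable, with witnesses $V$ and $x$, and write $W=U_{j-1}$. For $Y\subseteq B$, put
$$
\iota(Y)=I\big(x:(A\setminus x)\bar Y\big)=\ln d+S(x|EY).
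$$
Pinsker's inequality and Assumption 2 give $\iota(V)\ge\chi^2/2$, whereas $\iota(V+y)=\iota(W)=\iota(W+y)=0$. Hence $I(x:y|EV)\ge\chi^2/2$ and $I(x:y|EW)=0$. By strong subadditivity,
$$
\frac{\chi^2}{2}\le S(y|EV)-S(y|xEV)\le\ln d-S(y|xEW)=\ln d-S(y|EW).
$$
The numbers $\ln d-S(y_j|EU_{j-1})$ are nonnegative for all $j$. Since $S(EB)=S(A)=n\ln d$, their sum is $S(E)\le\ln r$. ∎

**Independence tests along chains.** We use the test of Ref. [1], allowing $s$ to be negative.

**Lemma 4.** *Let $V_0,\dots,V_m$ be a chain with $s(V_i)\ge-D$ for $i<m$, where $D\ge0$. The sets $R(V_i)$ can be computed in succession with $O(n^2)$ independence tests. If the preceding answers are correct, each test has error probability at most $\kappa'$ and uses $O(r^2d^{2D+2}\chi^{-4}\log(2/\kappa'))$ queries, with $\mathrm{poly}(n,d)$ operations per query.*

*Proof.* Let $X=R(V_{i-1})$, or $X=\emptyset$ if $i=0$. The state $C_{A\bar V_i}$ has rank at most $rd^{|V_i|}$, and $X$ factors out of it as a maximally mixed state. Thus $\rho=C_{(A\setminus X)\bar V_i}$ has rank at most $rd^{D+1}$.

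For $x\notin X$, let $\rho'=(I_x/d)\otimes\operatorname{Tr}_x\rho$, so that $\chi_1(x,\bar V_i)=\|\rho-\rho'\|_1$. Any two states satisfy $\|\rho-\rho'\|_1^2\le4\operatorname{rank}(\rho)\|\rho-\rho'\|_2^2$ [16]. Hence $\|\rho-\rho'\|_2^2$ is either zero or at least $\chi^2/(4rd^{D+1})$. SWAP tests estimate $\operatorname{Tr}\rho^2$, $\operatorname{Tr}\rho'^2$ and $\operatorname{Tr}\rho\rho'$, and Hoeffding's inequality gives the stated cost. ∎

We refer to this computation as *following* the chain.

**Searching an explicit model.** Let $f$ be an integer-valued function on the subsets of some $B'\subseteq B$, computable in polynomial time. Assume that $f(\emptyset)\ge0$, that $f(V+y)\ge f(V)-1$, and that $f$ is supermodular:
$$
f(V\cup W)+f(V\cap W)\ge f(V)+f(W).
$$
Call a chain *admissible* if $f\ge0$ throughout. The next lemma adapts the search method of Refs. [9,10].

**Lemma 5.** *In time $n^{O(k+1)}$ one can compute a list of admissible chains with one of two properties. Either some listed chain ends with $f>k$, or the endpoint of every admissible chain is contained in the endpoint of a listed chain.*

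*Proof.* Say that $V$ is *reachable* from $U$ if it can be obtained from $U$ by adding single elements while keeping $f\ge0$. Say that $W$ *dominates* $U$ if $W$ is reachable from $U$ and every set reachable from $U$ is contained in a set reachable from $W$. Domination is transitive.

Suppose that $V$ is reachable from $U$ through sets $V_i$, and let $W$ maximize $f$ subject to $U\subseteq W\subseteq V$. Such a maximizer can be found in polynomial time by submodular minimization [17]. We claim that $W$ dominates $U$. First,
$$
f(V_i\cap W)\ge f(V_i)+f(W)-f(V_i\cup W)\ge f(V_i),
$$
so $W$ is reachable. Second, every $Y\supseteq U$ satisfies
$$
f(Y\cup W)\ge f(Y)+f(W)-f(Y\cap W)\ge f(Y).
$$
Taking unions with $W$ therefore turns a path from $U$ into a path from $W$, which proves the claim.

We define a procedure $\mathrm{Search}(U)$ for $b=f(U)\ge0$. It returns either a set that dominates $U$ and has $f>b$, or a list of reachable sets such that every set reachable from $U$ lies in one of them. Paths are stored with all sets.

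For each $y\notin U$ with $f(U+y)\ge0$, proceed as follows. If $f(U+y)\ge b$, put $V=U+y$. Otherwise $f(U+y)=b-1$, and we call $\mathrm{Search}(U+y)$. If this call returns a set, take it as $V$. In either case, $V$ is reachable from $U$, strictly contains $U$, and has $f(V)\ge b$.

If no $y$ produces such a $V$, return $U$ together with all the lists obtained. This list has the required property. Otherwise, maximize $f$ between $U$ and $V$. If the maximum exceeds $b$, return a maximizer. If it equals $b$, then $V$ is a maximizer and dominates $U$, so restart with $V$ in place of $U$.

There are at most $n$ restarts. Each pass makes at most $n$ calls at value $b-1$, and none if $b=0$. The time is thus $n^{O(b+1)}$. Finally, start at $\emptyset$ and apply Search to each returned set until a list is returned or $f$ exceeds $k$. ∎

## Supplementary Notes

### Supplementary Note 1. Proof of Proposition 1

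If $r<d$, then $k=0$. Let $U_0,\dots,U_n$ be the chain of a complete unravelling, with $U_j=U_{j-1}+y_j$. Suppose that the greedy algorithm has removed a set $V\ne B$ of outputs. It has also removed $|V|$ inputs, all in $R(V)$, so $s(V)\ge0$.

Take the first $j$ with $y_j\notin V$. By Lemma 2, $s(V+y_j)=s(V\cup U_j)\ge0$. Thus $V+y_j$ releases an input that has not been removed. This input forms a last tooth with $y_j$, so the algorithm can always continue.

For part 2, let one site $*$ discard its input and output $|0\rangle$. Arrange the other $n-1$ sites on a line, and apply the gate $|a,b\rangle\mapsto e^{2\pi i ab/d}|a,b\rangle$ to each neighbouring pair. The Kraus rank is $d$, and the output order $*,1,\dots,n-1$ satisfies Eq. (1).

The two wires of $*$ form a valid last tooth. Label the wires so that this pair is examined first. After its removal, every input signals separately to at least two outputs. No last tooth remains, and the whole line is returned as one block. ∎

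### Supplementary Note 2. Proof of Theorem 1

Set
$$
g=\lfloor\tfrac14\log r\rfloor,\qquad w=\lfloor\tfrac17\log n\rfloor,\qquad\nu=3gw.
$$
We apply Lemma 1 to groups of size at most $8^w\le n^{3/7}$, with $L=n-|G|$. For large $n$ we have $g\ge2$, $|G|+g\le\sqrt n$ and $gw\ge\frac1{30}\log n\log r$. Since $4\nu\le(\log n)^2$, the Kraus rank is at most $\sqrt r\,(\log n)^8\le r$. Every choice of labels therefore gives an instance of the gap problem.

**a. The number of tests.** We hide a single exceptional set, as in classical oracle lower bounds for matroids [12].

Let $G_a$ consist of the pairs $(a,u)$ with $u\in\mathbb F_2^{3w}\setminus\{0\}$. Split $\mathbb F_2^\nu$ into $g$ blocks of $3w$ bits. Given $\theta=(\theta_1,\dots,\theta_g)\in\mathbb F_2^\nu$, let $v(a,u)$ equal $u+\theta_a$ in block $a$ and zero elsewhere. Call the resulting process $\mathcal C_\theta$.

The process $\mathcal C_0$ has no solution. Let $\Theta$ be the set of vectors whose blocks are all nonzero. For $\theta\in\Theta$, the unique solution is $\{(a,\theta_a):1\le a\le g\}$. Note that $|\Theta|\ge4^{gw}$.

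*Claim. For each independence test, at most one $\theta\in\Theta$ gives an answer different from that of $\mathcal C_0$.*

The Choi state is a product of a state on $G$ and a fixed state on the line. Two sets of wires are independent exactly when they are independent in both factors. We may therefore assume that the tested sets $W_1,W_2$ contain only wires of $G$.

Let $F$ be the set of sites with both wires in $W_1\cup W_2$. In the Choi state of a Pauli channel, a Pauli string has zero expectation unless it acts with the same Pauli operator on both wires of each site. The tested marginal is thus a state on the wires of $F$, determined by the values $\varphi(t)$ for $t\subseteq F$, tensored with a maximally mixed state. There are three cases.

- *The set $F$ misses a group.* Then $\varphi(t)\ne0$ requires $p(t)=0$, in which case $v(t)$ does not depend on $\theta$. The marginal is the same for all $\theta$.
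- *All wires of $F$ lie in one of $W_1,W_2$.* Then the answer is "independent" for all $\theta$.
- *Neither condition holds.* Since $g\ge2$, there is a transversal $t\subseteq F$ with wires in both $W_1$ and $W_2$. Fix one. The product of $\mathsf Z$ over its $2g$ wires has expectation $\varphi(t)$. The factor on $W_1$ has expectation zero, because it either contains just one wire of some site or corresponds to a nonempty proper subset of $t$. So the answer is "dependent" unless $t$ is a solution. That happens for exactly one $\theta\in\Theta$, and not for $\theta=0$.

This proves the claim.

Fix the random choices of an algorithm that makes at most $m$ tests, and run it on $\mathcal C_0$. For all but $m$ values of $\theta\in\Theta$, it receives the same answers on $\mathcal C_\theta$ and gives the same output. For uniform $\theta$, its distinguishing advantage is therefore at most $m/|\Theta|$. By Lemma 1, a complete unravelling determines $\theta$, so the algorithm finds one with probability at most $(m+1)/|\Theta|$. Both tasks require
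$$
m\ge\tfrac13\,4^{gw}\ge n^{(\log r)/30}.
$$

**b. The reduction.** We use the standard device of grouping clauses and turning consistency into a sum condition; compare Ref. [13].

Divide the clauses into $g$ classes of at most $w$ clauses each. Let $G_a$ be the set of assignments to the variables of class $a$ that satisfy all its clauses. Then $|G_a|\le8^w$.

For each variable, list the classes in which it occurs, and introduce one coordinate for each consecutive pair $(a,a')$ in this list. At most $3gw=\nu$ coordinates are needed, and unused coordinates are set to zero. In such a coordinate, let $v(z)$ be the value that $z$ assigns to the variable if $z\in G_a\cup G_{a'}$, and zero otherwise.

A transversal has $v(t)=0$ exactly when its partial assignments agree. Solutions therefore correspond to satisfying assignments, and Lemma 1 gives the stated properties. There are at most $r\le n$ equally likely choices of the random data in the process, so all the Clifford circuits can be listed in time $\mathrm{poly}(n)$. ∎

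### Supplementary Note 3. Proof of Theorem 2

We first assume that all tests answer correctly. The algorithm tries every ordered list $(b_1,\dots,b_t)$ of $t\le h$ distinct outputs. For a given list and $0\le\ell\le t$, put
$$
B_\ell=B\setminus\{b_{\ell+1},\dots,b_t\}.
$$
We call $\ell$ a *level*.

**a. The correct guess.** Suppose that a complete unravelling exists. Write its teeth from last to first as $(x_1,y_1),\dots,(x_n,y_n)$. With $U_j=\{y_1,\dots,y_j\}$, we have $x_j\in R(U_j)$.

The *correct guess* is the list of replaceable outputs of this ordering, in order of appearance. By Lemma 3 it is among the lists tried. Write $U(x_j)=U_j$, and let $\lambda(x)$ be the number of replaceable outputs in $U(x)$. Then $U(x)\subseteq B_\ell$ exactly when $\lambda(x)\le\ell$.

**Lemma 6.** *For the correct guess, suppose that $Y+a\subseteq B_{\lambda(x)}$ and $x\in R(Y+a)\setminus R(Y)$. Then $a\in U(x)$.*

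*Proof.* Let $V\subseteq B_{\lambda(x)}$ release $x$. If $V\not\subseteq U(x)$, let $y_j$ be the element of $V$ with the largest index. Then $y_j\notin U(x)$. All replaceable outputs in $B_{\lambda(x)}$ lie in $U(x)$, so $y_j$ is not replaceable.

Both $V\setminus\{y_j\}$ and $U(x)$ lie in $U_{j-1}$, and in particular $x\in R(U_{j-1})$. By the definition of a replaceable output, $V\setminus\{y_j\}$ must release $x$. Repeating the argument shows that $V\cap U(x)$ releases $x$.

Apply this to $V=Y+a$. If $a\notin U(x)$, a subset of $Y$ releases $x$, which is a contradiction. ∎

**b. The model.** For each guess, the algorithm refines a model from counterexamples, in the manner of exact learning [18]. It keeps a set $K$ of discovered inputs, initially empty. For each $x\in K$ it stores:

- a level $\ell(x)$;
- a set $m_x$ of outputs;
- a chain $\omega_x$ in $B_{\ell(x)}$, with $s\ge-1$ throughout, whose endpoint releases $x$.

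For $V\subseteq B_\ell$, the model predicts
$$
R_\ell(V)=\{x\in K:\ell(x)\le\ell,\ m_x\subseteq V\},\qquad f_\ell(V)=|R_\ell(V)|-|V|.
$$
The indicator of $m_x\subseteq V$ is supermodular and increasing, so Lemma 5 applies to $f_\ell$.

A *mistake at level $\ell$* is a pair $(V,x)$ with $x\in R_\ell(V)\setminus R(V)$. If there is no mistake at $V$, then $f_\ell(V)\le s(V)\le k$.

> **Algorithm 1: one round for a fixed guess.**
>
> For $\ell=0,1,\dots,t$:
>
> 1. Compute the list $\mathcal L_\ell$ of Lemma 5 for $f_\ell$ on $B_\ell$.
> 2. Follow each listed chain. At the first mistake, call Repair and end the round.
> 3. For each listed endpoint $F$ and each $y\in B_\ell$, follow the chain to $F$ extended by $F+y$. If $F+y$ releases some $x\notin K$, add $x$ to $K$ with $\ell(x)=\ell$, with $m_x=\emptyset$, and with this chain as $\omega_x$. Then end the round.
> 4. Declare level $\ell$ *passed*.
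>
> If every level is passed and a chain of $\mathcal L_t$ ends at $B$, output the corresponding unravelling. If every level is passed and there is no such chain, abandon the guess.

Rounds are repeated until the algorithm gives an output or abandons the guess. If all guesses are abandoned, it reports that no complete unravelling exists. An output chain has no mistakes, so $s\ge f_t\ge0$ along it. Every output is therefore a complete unravelling, whatever the guess.

**c. Repairing a mistake.** Repair receives a level $\ell$ and a chain $V_0,\dots,V_m$ in $B_\ell$ with $f_\ell\ge-D$ throughout, whose first mistake is $(V_m,x)$. All lower levels have been passed in the current round. Initially $D=0$. There are three cases.

*Case 1: $\ell(x)=\ell$.* Extend the chain by the sets $V_m\cup W$, with $W$ running through $\omega_x$. We have $s(V_i)\ge-D$ for $i<m$, and so $s(V_m)\ge-D-1$. By Lemma 2,
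$$
s(V_m\cup W)\ge-D-k-2 .
$$
Follow the extended chain. The input $x$ is not released at $V_m$, but it is released at the end. Let $a$ be the output whose addition first releases it, and add $a$ to $m_x$. Since $m_x\subseteq V_m$ and $a\notin V_m$, the set $m_x$ grows.

*Case 2: $\ell'=\ell(x)<\ell$, and no endpoint of $\mathcal L_{\ell'}$ contains $m_x$.* Increase $\ell(x)$ by one.

*Case 3: $\ell'=\ell(x)<\ell$, and an endpoint $F$ of $\mathcal L_{\ell'}$ contains $m_x$.* Consider the chain $V_i\cap F$, which lies in $B_{\ell'}$. By the definition of the model,
$$
R_{\ell'}(V_i\cap F)=R_\ell(V_i)\cap R_{\ell'}(F).
$$
For $i<m$, there is no mistake at $V_i$ at level $\ell$, and none at $F$ at level $\ell'$. Hence $R_\ell(V_i)\cup R_{\ell'}(F)\subseteq R(V_i\cup F)$. By Lemma 2, this last set has at most $|V_i\cup F|+k$ elements. Counting gives
$$
f_{\ell'}(V_i\cap F)\ge f_\ell(V_i)+f_{\ell'}(F)-k\ge-D-k\qquad(i<m).
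$$
Thus $f_{\ell'}\ge-D-k-1$ on the whole new chain. Its endpoint $V_m\cap F$ contains $m_x$ but does not release $x$, so the chain has a mistake at level $\ell'$. Follow it to its first mistake, and call Repair there with level $\ell'$ and with $D+k+1$ in place of $D$.

Case 3 lowers the level, so it occurs at most $t$ times before Case 1 or Case 2 applies. Every chain followed by the algorithm therefore satisfies Lemma 4 with
$$
D\le t(k+1)+k+2\le(h+2)(k+1).\tag{5}
$$

Each round except the last adds an input to $K$, enlarges a set $m_x$, or raises a level $\ell(x)$. There are thus at most $n+n^2+nt+1$ rounds. This bound and Eq. (5) hold for every guess.

**d. The correct guess succeeds.** We show that, for the correct guess, the model always satisfies
$$
\ell(x)\le\lambda(x)\quad\text{and}\quad m_x\subseteq U(x)\qquad\text{for all }x\in K.\tag{6}
$$

**Lemma 7.** *Suppose that Eq. (6) holds and level $\ell$ is passed. Then every input $x$ with $\lambda(x)\le\ell$ belongs to $K$, and $U(x)$ is contained in an endpoint of $\mathcal L_\ell$.*

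*Proof.* No listed chain has a mistake, so none ends with $f_\ell>k$. The second alternative of Lemma 5 therefore holds.

We use induction on $j$. Let $\lambda(x_j)\le\ell$ and suppose that $x_1,\dots,x_{j-1}\in K$. By Eq. (6), $x_1,\dots,x_i\in R_\ell(U_i)$ for each $i<j$, so the chain $U_0,\dots,U_{j-1}$ is admissible. Hence $U_{j-1}\subseteq F$ for some listed endpoint $F$. Since $y_j\in B_\ell$ and $F+y_j$ releases $x_j$, passing step 3 implies $x_j\in K$. The chain up to $U_j$ is then admissible too, so $U_j$ lies in a listed endpoint. ∎

Equation (6) holds initially. Each of the three possible updates preserves it.

- When step 3 discovers $x$ at level $\ell>0$, level $\ell-1$ has been passed with $x\notin K$. Lemma 7 gives $\lambda(x)\ge\ell$. For $\ell=0$ there is nothing to check.
- In Case 1, the extended chain lies in $B_{\ell(x)}\subseteq B_{\lambda(x)}$. Lemma 6 gives $a\in U(x)$.
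- In Case 2, $\lambda(x)\le\ell'$ would imply, by Lemma 7, that some endpoint contains $U(x)\supseteq m_x$. Hence $\lambda(x)\ge\ell'+1$.

In the last round, level $t$ is passed. By Lemma 7, $U(x_n)=B$ is a listed endpoint, so the algorithm outputs a complete unravelling.

**e. Complexity.** There are at most $(n+1)^h$ guesses and $O(n^2)$ rounds per guess. A round takes $n^{O(k+1)}$ tests and classical operations. Since $\chi\le2$, we have $k\le\ln r/\ln2\le3(h+1)$. The total number of tests is therefore $n^{O(h+1)}$.

Choose $\kappa'$ to be $\kappa$ divided by this number, and halt if the stated budget is exceeded. With probability at least $1-\kappa$, all answers are correct. Finally, $d^{k+1}\le dr$, so Eq. (5) gives $d^D\le(dr)^{h+2}$. Lemma 4 now yields the bounds on queries and time. ∎

### Supplementary Note 4. Proof of Theorem 3

Take a 3-CNF formula with $M$ clauses and $m\le3M$ variables, and an integer $L\ge3$. We construct an $\Omega(1/M)$-faithful process of Kraus rank $O(M)$ on $n=(2m+1)L+1$ qubits. It has $c(\mathcal C)=1$ if the formula is satisfiable and $c(\mathcal C)\ge L-1$ otherwise.

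Taking $L=M^{\lceil2/\epsilon\rceil}$, with $M$ sufficiently large, then proves the theorem. Taking $L=3$ makes $n$, $r$ and $1/\chi$ all $O(M)$, which gives the consequence stated after the theorem.

**a. The process.** A *segment* is a line of $L$ sites. For $1\le i\le m$, layer $i$ has two segments, one for each literal of variable $i$. Layer $m+1$ has a single *final* segment. One more site $*$ is reset to $|0\rangle$.

A *rule* is a pair $(v,J)$ consisting of a site $v$ and a set $J$ of at most three other sites. We use $2m+2M$ rules.

- For the last site $v$ of each segment in layer $i\le m$, let $J$ consist of the first sites of the segments in layer $i+1$.
- For each clause and each of the two ends $v$ of the final segment, let $J$ consist of the first sites of the segments of the clause's literals.

On the sites other than $*$, the process is a uniform mixture of the following branches.

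- Do nothing.
- Swap neighbours across all odd bonds of the segments.
- Swap neighbours across all even bonds of the segments.
- For each rule $(v,J)$, there is a branch that measures $v$ in the computational basis and overwrites $J$ with a uniformly random string whose parity is the outcome. Site $v$ keeps the outcome, and all other sites are unchanged.

The first branch may be repeated to make the number of branches a power of two. Each branch has at most $4^3$ Kraus operators, so the rank is $O(M)$.

The adjoint of a rule branch annihilates $\mathsf X^{u}\mathsf Z^{t}$ unless $u$ avoids $J+v$ and $t\cap J\in\{\emptyset,J\}$. When both conditions hold, it fixes the string if $t\cap J=\emptyset$, and it replaces the factor $\mathsf Z^J$ by $\mathsf Z_v$ if $J\subseteq t$. Thus every branch maps each string $\mathsf X^u\mathsf Z^t$ to zero or to another such string with coefficient $+1$, and the branches cannot cancel.

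By the Pauli criterion, the process is $\Omega(1/M)$-faithful, and the input of $*$ never signals. Any other input $v$ signals to $T$ exactly when $T$ contains $v$, a neighbour of $v$, or all of $J$ for some rule $(v,J)$.

For $V\subseteq B$, call a site $v\in V\setminus\{*\}$ *pending* if it has a neighbour outside $V$ or a rule $(v,J)$ with $J\cap V=\emptyset$. Then
$$
s(V)=1-\#\{\text{pending sites of }V\}-|V\cap\{*\}| .
$$

**b. Satisfiable formulas.** Fix a satisfying assignment. Remove the segments of the true literals layer by layer, followed by the final segment, each from its first site to its last. At every step, only the most recently removed site can be pending. After the final segment, no site is pending.

Next remove the other segments one at a time, in the same direction, and finally remove $*$. This chain has $s\ge0$ throughout, so $c(\mathcal C)=1$.

**c. Small width implies satisfiability.** Take a balanced unravelling of width at most $L-2$. Let $V_j$ be the union of its last $j$ output blocks. Each $V_j$ has at most one pending site. Let $V_q$ be the first of these sets to contain at least two sites of the final segment. It contains at most $L-1$ of them.

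We claim that no $V_j$ with $j\le q$ meets both segments of one layer. Otherwise, take the first such $j$ and a corresponding layer $i$. One segment of that layer is disjoint from $V_{j-1}$. It is only partly contained in $V_j$, so it has a pending site.

Let $i'\ge i$ be the highest layer that $V_j$ meets. Every segment of layer $i'$ that meets $V_j$ has a pending site. Indeed, either it is only partly contained in $V_j$, or it is a full literal segment whose last site is pending because of its rule. If $i'=i$, there are two such segments. If $i'>i$, there is one in addition to the segment already found. Either way $V_j$ has two pending sites, which proves the claim.

Now consider the part of the final segment that lies in $V_q$. Each of its maximal intervals has a pending site, so it is a single interval with at least two sites. This interval contains an end $v$ of the segment, since otherwise both of its extremities would be pending. Its other extremity is pending, so $v$ is not.

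By the rules at $v$, every clause has a literal whose segment meets $V_q$. By the claim, no two of these literals are complementary. They extend to a satisfying assignment. ∎
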